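# An elementary consistency proof for weighted estimators with recurrent and competing events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects on recurrent outcomes can be estimated in the presence of competing events by weighting the observed events. Janvin, Young, Ryalen and Stensrud showed that their risk set, Horvitz–Thompson and Hajek estimators are consistent when the weights are fitted by additive hazard regression, and that the integrators driving these estimators are predictably uniformly tight. Their argument rests on limit theorems for stochastic integrals and stochastic differential equations. We give an elementary proof of the whole theorem. Each integrator is close in total variation to an average of independent increasing processes, and both conclusions follow from this comparison. The same comparison handles the mean frequency and cumulative incidence estimators. We also prove the convergence of the fitted weights, so that no earlier consistency theorem is needed.

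## 1. Introduction

A treatment that prolongs life also prolongs the time during which a patient can experience an adverse event. Trials with recurrent outcomes, such as episodes of kidney injury under blood pressure treatment, therefore call for estimands that state how death is handled. Janvin et al. (2024) studied total, controlled direct and separable effects in this setting, and proposed a common family of weighted estimators for them. Their Theorem 1 states that these estimators are consistent, and that the underlying integrators are predictably uniformly tight (P-UT).

The estimators combine several earlier contributions. Ghosh and Lin (2000) studied the unweighted mean frequency estimator, Satten et al. (2001) considered censoring weights with time-dependent covariates, and Røysland (2011) formulated continuous time weights as likelihood ratios. The closest work is that of Ryalen et al. (2019), who introduced the additive hazard weight estimator used here and proved its consistency. Uniform consistency of fitted weights also appears as a hypothesis in the recent test for separable effects of Huang et al. (2026).

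The only proof of the theorem that we know is the original one. It starts from the results of Ryalen et al. (2019), integrates by parts, and controls the resulting integrals against the estimated weights. It then applies limit theorems for semimartingales in the Skorokhod topology (Jacod and Shiryaev, 2003, VI.3.33, VI.6.20 and VI.6.22). The argument is adapted separately to weights that jump together with the outcome. The final step uses Theorem 1 of Ryalen et al. (2018), which rests on a stability theorem for stochastic differential equations (Jacod and Shiryaev, 2003, IX.6.9).

Here we treat the estimators as finite sums over observed events. Replacing the estimated coefficient of each event by its true value changes the sum by little in total variation. What remains is an average of i.i.d. increasing processes, to which the Glivenko–Cantelli argument applies. Martingale estimates are needed only for the fitted hazards, where a second moment bound suffices.

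Sec. 2 describes the data and Sec. 3 the estimators. Sec. 4 gives the conditions and the result, and Sec. 5 discusses the argument and its sources. The proofs are in Appendices A and B. Section and table numbers for Janvin et al. refer to the arXiv version.

## 2. Observed data structure

We observe $n$ i.i.d. individuals on a finite interval $[0,\tau]$. Individual $i$ has baseline covariates $L_0^i$, treatment $A_i$, death time $T^{D,i}$, censoring time $C^i$ and at-risk indicator $Z_t^i=I(T^{D,i}\ge t,\,C^i\ge t)$. We fix a treatment level $a$ with positive propensity score $P(A=a\mid L_0)$, and omit the index $i$ for a generic individual.

The observed counting processes are $N^i$ for the recurrent event, $N^{D,i}$ for death, one for censoring, and one for each of finitely many covariate marks. They start at zero and jump only while $Z^i=1$. As in Sec. 7 of Janvin et al., there are no tied event times, within or between individuals. Intensities refer to the observed history unless stated otherwise.

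Write $\|f\|=\sup_{t\le\tau}|f_t|$, where $|\cdot|$ is the Euclidean or operator norm. Let $\Delta f_t=f_t-f_{t-}$, with $f_{0-}=f_0$, and let $\mathrm{TV}(f)$ be the total variation on $[0,\tau]$. A ratio with denominator zero is set to zero.

An estimator $\hat F$ is *consistent* for $F$ if $\|\hat F-F\|\to_P0$. It is *P-UT* if, for each $t$, the variables $\int_0^t\phi\,d\hat F$ form a tight family as $n$ varies and $\phi$ ranges over the elementary predictable processes bounded by one. For vectors, both properties can be checked componentwise.

## 3. Estimators

### 3.1. The weights

All weights in Tables 3 and 4 of Janvin et al. have the form

$$
R_t=R_0\prod_{k=1}^m W_t^k .
\tag{1}
$$

We absorb the treatment indicator into the baseline factor. Thus $R_0=I(A=a)/P(A=a\mid L_0)$ for unstabilized weights, and this is multiplied by $P(A=a)$ for stabilized weights. The other factors matter only on $\{A=a\}$.

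Each factor is driven by a different observed counting process $\bar N$. Suppressing $k$, it solves

$$
W_t=1+\int_0^tW_{s-}(\theta_s-1)\,d\bar N_s+\int_0^tW_{s-}\,dK_s,
\qquad K=\Lambda-\Lambda^* .
\tag{2}
$$

Here $\Lambda_t=\int_0^t\alpha_s\,ds$ and $\Lambda^*_t=\int_0^t\alpha^*_s\,ds$, and both hazards include the factor $Z$. On $\{A=a\}$, the hazard $\alpha$ is the intensity of $\bar N$, and $\alpha^*=\theta\alpha$ for a predictable hazard ratio $\theta\ge0$.

### 3.2. Fitting the weights

Each of $\alpha$ and $\alpha^*$ is either identically zero, and then estimated by zero, or given by an additive hazard model. In such a model, $\bar N^j$ has intensity $X_s^{j\top}\beta_s$ and the hazard in question is $U_s^{j\top}\beta_s$, with $\beta$ deterministic. The vector $U^j$ is $X^j$, possibly with treatment set to a fixed level. Both vectors include the factor $Z^j$ and are predictable for the history to which the model refers. For the numerator of a stabilized weight, this history is coarser than the observed one.

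Aalen's least squares estimator gives

$$
\hat\Lambda_t^i=\frac1n\sum_{j=1}^n\int_0^tU_s^{i\top}\hat G_s^{-1}X_s^j\,d\bar N_s^j,
\qquad
\hat G_s=\frac1n\sum_{j=1}^nX_s^jX_s^{j\top},
\tag{3}
$$

with no increment where $\hat G_s$ is singular. The estimator $\hat\Lambda^{*,i}$ is defined likewise. Put $\hat K^i=\hat\Lambda^i-\hat\Lambda^{*,i}$. For a bandwidth $b=b_n$, the fitted factor solves

$$
\hat W_t^i=1+\int_0^t\hat W^i_{s-}(\hat\theta^i_{s-}-1)\,d\bar N^i_s+\int_0^t\hat W^i_{s-}\,d\hat K^i_s,
\qquad
\hat\theta_t^i=\frac{\hat\Lambda_t^{*,i}-\hat\Lambda_{t-b}^{*,i}}{\hat\Lambda_t^i-\hat\Lambda_{t-b}^i}.
\tag{4}
$$

Any initial value may be used for $\hat\theta^i$ on $[0,b)$. The weight $\hat R^i$ is the product of these factors and a plug-in estimate $\hat R_0^i$. The fitting procedure, including that for the propensity score, does not depend on how individuals are labelled.

### 3.3. Risk set, Horvitz–Thompson and Hajek estimators

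Every integrator in Secs. 7.1–7.2 of Janvin et al., and its target, can be written as

$$
\hat B_t=\frac1n\sum_{i=1}^n\int_0^t\frac{\hat V_s^i}{\hat H_s}\,dJ_s^i,
\qquad
B_t=E\int_0^t\frac{V_s}{H_s}\,dJ_s .
\tag{5}
$$

We have $J=N$ for the integrator $\hat B^Y$, and $J=N^D$ for $\hat B^D$ and $\hat B^{D,w}$. The coefficient of an event is

$$
(V_s,\hat V_s)=(R_{s-},\hat R_{s-})
\qquad\text{or}\qquad
(V_s,\hat V_s)=(\theta_sR_{s-},\hat\theta_{s-}\hat R_{s-}).
\tag{6}
$$

The second form occurs for separable effects, when $J$ itself drives a factor of $R$. Then $\theta$ is the hazard ratio of that factor, and its estimate is evaluated at $s-$, as in Appendix E of Janvin et al. The denominators are as follows.

| Estimator | Weights | $\hat H_s$ | $H_s$ |
|---|---|---|---|
| Risk set | stabilized | $n^{-1}\sum_jI(A_j=a)Z_s^j$ | $P(A=a,Z_s=1)$ |
| Horvitz–Thompson | unstabilized | $1$ | $1$ |
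| Hajek | unstabilized | $n^{-1}\sum_j\hat R^j_{s-}$ | $1$ |

The auxiliary integrator $\hat B^D$ is either zero or the Nelson–Aalen estimator in arm $a$. The latter is the risk set estimator with the known weight $I(A=a)$ and no time-varying factors.

The final estimators solve

$$
\hat Y_t=\int_0^t\hat S_{s-}\,d\hat B_s^Y,\qquad
\hat S_t=1-\int_0^t\hat S_{s-}\,d\hat B_s^D,\qquad
\hat D_t=\int_0^t\hat S_{s-}\,d\hat B_s^{D,w}.
\tag{7}
$$

Their target $(Y,S,D)$ solves the same system with $B$ in place of $\hat B$. This gives the continuous time identification formulas in Sec. 6.4 of Janvin et al. The causal conditions that equate those formulas with counterfactual means are not part of the convergence theorem.

## 4. Conditions for consistency

We impose the following conditions on every weight and every regression in use.

**Positivity**

$$
P(A=a,\,Z_\tau=1)>0 .
\tag{8}
$$

This is the at-risk condition of Janvin et al., whose statement and proof suppress the treatment arm. It must be read within arm $a$ for the risk set target to be defined.

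**Integrability**

$$
E[N_\tau]=E\int_0^\tau\lambda_s\,ds<\infty ,
\tag{9}
$$

where $\lambda$ is the intensity of $N$. The expectation is the same for every history with respect to which $N$ has an intensity.

**Bounded weights**

$$
\|R\|\le c\ \text{ for a constant }c,
\qquad
\max_{i\le n}\|\hat R^i\|=O_P(1).
\tag{10}
$$

The original theorem bounds both weights by a constant, which implies (10).

**Regularity of the weight models**

$$
E\|X\|^3+E\|U\|^3<\infty,\qquad
\int_0^\tau|\beta_s|\,ds<\infty,\qquad
\|\hat G^{-1}\|=O_P(1),
\tag{11}
$$

$$
\hat R_0^1\to_PR_0^1,\qquad b\to0,\qquad nb\to\infty .
\tag{12}
$$

In (11), the inverse of a singular matrix is assigned infinite norm. Janvin et al. specify their weight models by reference to Theorem 2 of Ryalen et al. (2019). The moment and design conditions in (11) are conditions (c) and (d) of that theorem, and integrability of $\beta$ says that the cumulative coefficients exist. That theorem also assumes a consistent baseline weight, $b\to0$ and $\inf_n\sqrt n\,b>0$, which imply (12). We do not need its conditions (a) and (b) on the hazard ratio and on a lower bound for the hazard.

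In Appendix B (Theorem 1) we show that, under (8)–(12), all integrators (5) are consistent and P-UT, and the solution of (7) is consistent.

## 5. Discussion

Three observations account for the simplification. First, the true weights are nonnegative, so the weighted event counts are increasing. A bound in total variation therefore gives consistency and P-UT together, and P-UT is never used as a tool. Second, the coefficient $\theta_sR_{s-}$ is the weight just after the event, so shared jump times need only an algebraic identity. Third, $\hat Y$ and $\hat D$ are themselves weighted event counts, so no stability theory is needed for (7).

The ingredients are classical. Lemma 1 uses the martingale representation of Aalen's estimator (Andersen et al., 1993, Sec. VII.4) and the variance calculation for smoothed hazards of Ramlau-Hansen (1983). Comparing a product estimator with an exponential goes back at least to Breslow and Crowley (1974), and Gill and Johansen (1990) developed the pathwise approach under bounded variation in general. That tight total variation implies P-UT is recorded in Jacod and Shiryaev (2003, VI.6.12). Ryalen et al. (2019, Theorem 1) already used symmetry and boundedness to pass from one individual's weight to the sample. Our contribution is to arrange these ingredients around the comparison (20), which covers all the estimators at once.

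## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Annals of Statistics* 2, 437–453.

Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. *Biometrics* 56, 554–562.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics* 18, 1501–1555.

Huang, Y., Zhou, L., Zhang, M. and Song, P. X. K. (2026). Model-assisted causal inference for the treatment effect on recurrent events in the presence of terminal events. arXiv:2601.01245.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Janvin, M., Young, J. G., Ryalen, P. C. and Stensrud, M. J. (2024). Causal inference with recurrent and competing events. *Lifetime Data Analysis* 30, 59–118. arXiv:2202.08500.

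Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. *Annals of Statistics* 11, 453–466.

Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli* 17, 895–915.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2018). Transforming cumulative hazard estimates. *Biometrika* 105, 905–916.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. *Lifetime Data Analysis* 25, 611–638.

Satten, G. A., Datta, S. and Robins, J. M. (2001). Estimating the marginal survival function in the presence of time dependent covariates. *Statistics & Probability Letters* 54, 397–403.

## Appendix A. Convergence of the weights

We use two textbook facts (Andersen et al., 1993, Chapter II). If a counting process $J$ has intensity $\mu$ and $f\ge0$ is predictable, then

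$$
E\int_0^\tau f_s\,dJ_s=E\int_0^\tau f_s\mu_s\,ds .
\tag{13}
$$

Next, let counting processes $J^j$ have intensities $\mu^j$ and no common jumps. If the $f^j$ are predictable and $\sum_jE\int_0^\tau(f^j_s)^2\mu^j_s\,ds<\infty$, then $M=\sum_j\int_0^\cdot f^j_s(dJ^j_s-\mu^j_s\,ds)$ is a square integrable martingale with

$$
E(M_t-M_u)^2=E\sum_{u<s\le t}(\Delta M_s)^2=\sum_jE\int_u^t(f_s^j)^2\mu_s^j\,ds .
\tag{14}
$$

Doob's inequality gives $E\|M\|^2\le4EM_\tau^2$. By independence, individual intensities remain intensities for the joint history of the sample.

We also use $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. For a right-continuous step function $F$ with $F_0=0$ and $\|\Delta F\|\le1/2$, this gives

$$
\Big\|\log\prod_{s\le\cdot}(1+\Delta F_s)-F\Big\|\le\sum_{s\le\tau}(\Delta F_s)^2 .
\tag{15}
$$

**Lemma 1.** *Under (11)–(12), the following hold for $\hat\Lambda$, and likewise for $\hat\Lambda^*$:*

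(i) $\max_i\|\Delta\hat\Lambda^i\|\to_P0$;

(ii) $\|\hat\Lambda^1-\Lambda^1\|\to_P0$ *and* $\sum_{s\le\tau}(\Delta\hat\Lambda^1_s)^2\to_P0$;

(iii) $b^{-1}(\hat\Lambda^1_{t-}-\hat\Lambda^1_{(t-b)-})\to_P\alpha_t^1$ *for almost every $t$.*

*Proof.* We have $\max_j\|X^j\|\le(\sum_j\|X^j\|^3)^{1/3}=O_P(n^{1/3})$, and the same holds for $U$. Since there are no ties, every jump in (3) is at most

$$
n^{-1}\|\hat G^{-1}\|\max_i\|U^i\|\max_j\|X^j\|=O_P(n^{-1/3})
$$

in absolute value. This proves (i).

For the other claims, work with the sample history of the regression model. The process

$$
q_s=|U_s^1|^2\,|\hat G_s^{-1}|^2\,\frac1n\sum_j|X_s^j|^3 ,
$$

taken to be infinite where $\hat G_s$ is singular, is predictable, and $\|q\|=O_P(1)$. Fix $r>0$ and put

$$
M_t=\frac1n\sum_j\int_0^tI(q_s\le r)\,U_s^{1\top}\hat G_s^{-1}X_s^j\,\big(d\bar N_s^j-X_s^{j\top}\beta_s\,ds\big).
$$

On $\{\|q\|\le r\}$, the definition of $\hat G$ gives $M=\hat\Lambda^1-\Lambda^1$. By (14),

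$$
E(M_t-M_u)^2\le\frac rn\int_u^t|\beta_s|\,ds .
$$

Hence $E\|M\|^2$ and $E\sum_s(\Delta M_s)^2$ tend to zero. Since $M$ almost surely has no jump at a given time, we also have

$$
E\Big(\frac{M_{t-}-M_{(t-b)-}}b\Big)^2\le\frac r{nb}\cdot\frac1b\int_{t-b}^t|\beta_s|\,ds\to0
$$

at every Lebesgue point $t>0$ of $|\beta|$. Lebesgue's differentiation theorem and Fubini's theorem show that, for almost every $t$, $b^{-1}\int_{t-b}^t\alpha_s^1\,ds\to\alpha_t^1$ almost surely. Claims (ii) and (iii) follow, because $\limsup_nP(\|q\|>r)\to0$ as $r\to\infty$. ∎

**Lemma 2.** *Under (11)–(12), $\|\hat R^1-R^1\|\to_P0$.*

*Proof.* We omit the index 1. Both weights vanish off $\{A=a\}$, and $\hat R_0\to_PR_0$. It therefore suffices to show that each factor converges uniformly on $\{A=a\}$.

The process

$$
e_s=I(A=a)\,I(s>b)\min(1,|\hat\theta_{s-}-\theta_s|)
$$

is predictable. For almost every $s$, Lemma 1(iii) gives $\hat\theta_{s-}\to_P\theta_s$ on $\{A=a,\ \alpha_s>0\}$, so $e_s\alpha_s\to_P0$. Moreover, $0\le e_s\alpha_s\le\|U\|\,|\beta_s|$. By (13) and dominated convergence,

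$$
E\int_0^\tau e_s\,d\bar N_s=\int_0^\tau E[e_s\alpha_s]\,ds\to0 .
$$

The probability that $\bar N$ jumps in $[0,b]$ also tends to zero. Thus, on $\{A=a\}$, the maximum of $|\hat\theta_{s-}-\theta_s|$ over the jumps of $\bar N$ tends to zero in probability.

With probability tending to one, $\|\Delta\hat K\|\le1/2$. The solutions of (2) and (4) are then

$$
W_t=e^{K_t}\prod_{s\le t:\,\Delta\bar N_s=1}\theta_s,
\qquad
\hat W_t=\prod_{s\le t}(1+\Delta\hat K_s)\prod_{s\le t:\,\Delta\bar N_s=1}\frac{\hat\theta_{s-}+\Delta\hat K_s}{1+\Delta\hat K_s}.
$$

The first product in $\hat W$ converges uniformly in probability to $e^K$, by (15) and Lemma 1(ii). The second runs over a finite set of times that does not depend on $n$, and each of its factors converges in probability to the corresponding $\theta_s$. ∎

## Appendix B. Convergence of the estimators

**Lemma 3 (Glivenko–Cantelli).** *Let $F^1,F^2,\dots$ be i.i.d. nondecreasing processes on $[0,\tau]$, with $F^1_0$ and $F^1_\tau$ integrable. Then $\|n^{-1}\sum_iF^i-EF^1\|\to0$ almost surely.*

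*Proof.* Put $f=EF^1$. Given $\eta>0$, choose $0=u_0<\dots<u_l=\tau$ such that $f(u_j-)-f(u_{j-1}+)\le\eta$ for all $j$. The strong law of large numbers applies to the values and one-sided limits of $F^i$ at these points. By monotonicity between the points, the upper limit of the uniform error is at most $\eta$. ∎

**Theorem 1 (Janvin et al., 2024).** *Assume (8)–(12). For the risk set, Horvitz–Thompson and Hajek estimators,*

- *the integrators $(\hat B^Y,\hat B^D,\hat B^{D,w})$ are consistent for $(B^Y,B^D,B^{D,w})$ and P-UT;*
- *the solution $(\hat Y,\hat S,\hat D)$ of (7) is consistent for $(Y,S,D)$.*

*Proof.* **The average weight error.** Put $\rho_i=\|\hat R^i-R^i\|$ and $\nu_i=1+N^i_\tau$, so that $J^i_\tau\le\nu_i$ for either choice of $J$. By (9) and (10), both $\bar\nu=n^{-1}\sum_i\nu_i$ and $\gamma_n=1+c+\max_i\|\hat R^i\|$ are $O_P(1)$. Since $\rho_i\le\gamma_n\min(1,\rho_i)$,

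$$
\varepsilon_n:=\frac1n\sum_i\nu_i\rho_i\le\gamma_n\cdot\frac1n\sum_i\nu_i\min(1,\rho_i)\to_P0 .
\tag{16}
$$

Indeed, by symmetry the last average has mean $E[\nu_1\min(1,\rho_1)]$, which tends to zero by Lemma 2 and dominated convergence.

**Comparison with an i.i.d. average.** Let $s$ be a jump time of $J^i$. In the second case of (6), the absence of ties means that only the factor driven by $J^i$ can jump at $s$. Equations (2) and (4) then give

$$
V_s^i=R_s^i,\qquad\hat V_s^i=\hat R_s^i-\hat R_{s-}^i\,\Delta\hat K_s^i .
\tag{17}
$$

Let $\delta_n$ be the maximum of $\|\Delta\hat K^i\|$ over all individuals and factors, or zero if there are no factors. By Lemma 1(i), $\delta_n\to_P0$. In both cases of (6), at every jump of $J^i$,

$$
0\le V_s^i\le c,\qquad|\hat V_s^i-V_s^i|\le\rho_i+\gamma_n\delta_n .
\tag{18}
$$

Now let $g\ge0$ be a bounded, measurable, deterministic function, and let $\hat g$ be consistent for $g$. Define

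$$
\hat F_t=\frac1n\sum_i\int_0^t\hat g_s\hat V_s^i\,dJ_s^i,
\qquad
\tilde F_t=\frac1n\sum_i\int_0^tg_sV_s^i\,dJ_s^i .
\tag{19}
$$

Summing (18) over all events gives

$$
\mathrm{TV}(\hat F-\tilde F)\le\|\hat g\|\,(\varepsilon_n+\gamma_n\delta_n\bar\nu)+c\,\|\hat g-g\|\,\bar\nu\to_P0 .
\tag{20}
$$

The process $\tilde F$ is an average of i.i.d. nondecreasing processes, the $i$th of which is bounded by $c\|g\|\nu_i$. Lemma 3 and (20) therefore show that

$$
\Big\|\hat F-E\int_0^\cdot g_sV_s\,dJ_s\Big\|\to_P0,
\qquad
\mathrm{TV}(\hat F)=O_P(1).
\tag{21}
$$

**The integrators.** We first check that $\hat H$ is consistent for $H$. This is trivial for the Horvitz–Thompson estimator. For the risk set estimator, it is Lemma 3 applied to $-I(A_i=a)Z^i$.

The Hajek denominator is within $\varepsilon_n$ of $n^{-1}\sum_iR^i_{s-}$, uniformly in $s$. The factors in (1) have no common jumps, so the product rule gives

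$$
R_t=R_0+\sum_k\int_0^tR_{s-}\big(\theta^k_s\,d\bar N^k_s+\alpha^k_s\,ds\big)-\sum_k\int_0^tR_{s-}\big(d\bar N^k_s+\alpha^{*,k}_s\,ds\big).
$$

Both sums are nondecreasing in $t$. By (13), they have the same mean $\sum_kE\int_0^tR_{s-}(\alpha^k_s+\alpha^{*,k}_s)\,ds$, which is finite by (10) and (11). Lemma 3 shows that $n^{-1}\sum_iR^i$ converges uniformly to $E[R_0]=1$, as required.

In all three cases $H$ is bounded away from zero, using (8) for the risk set estimator. We may thus take $\hat g=1/\hat H$ and $g=1/H$ in (21), which shows that $\hat B$ is consistent and $\mathrm{TV}(\hat B)=O_P(1)$. As $\mathrm{TV}(\hat B)$ is finite for each $n$, the whole sequence of total variations is tight. Since $|\int_0^t\phi\,d\hat B|\le\mathrm{TV}(\hat B)$ whenever $|\phi|\le1$, the integrators are P-UT.

**The system.** The process $\hat B^D$ has at most $n$ jumps, each of size at most $\|1/\hat H\|/n$. Hence $\sum_s(\Delta\hat B_s^D)^2\to_P0$, and the uniform limit $B^D$ is continuous. By (15),

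$$
\hat S=\prod_{s\le\cdot}(1-\Delta\hat B^D_s)
\quad\text{is consistent for}\quad
e^{-B^D}=S .
$$

Finally, take $\hat g_s=\hat S_{s-}/\hat H_s$ and $g_s=S_s/H_s$ in (19). With the events and coefficients of $\hat B^Y$, the process $\hat F$ is $\hat Y$. With those of $\hat B^{D,w}$, it is $\hat D$. By (21), these are consistent for $\int_0^\cdot S\,dB^Y=Y$ and $\int_0^\cdot S\,dB^{D,w}=D$, respectively. ∎
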